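# Beyond 3-profiles: Edge Sampling Thresholds for Estimating k-profiles of Large Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Elenberg, Shanmugam, Borokhovich and Dimakis estimate the 3-profile of a graph after keeping each edge with probability $p$, and they propose extending the method to $k>3$. We determine how far such an extension can go. Our setting is a worst-case graph on $n$ vertices, total variation error $\epsilon$, and estimators with unlimited computation.

Let $\epsilon$ be below an absolute constant, and let $C\log^2(1/\epsilon)\le k\le 0.49\log_2 n$. We prove that every estimator needs $pn=\Omega(k^3/\epsilon^2)$. This is tight up to a constant factor if the estimator knows the sampling coins of all vertex pairs. It is tight up to a factor $O(\log^2(k/\epsilon))$ if the estimator sees only the retained edges.

We also locate the point at which edge sampling stops working. For fixed small $\epsilon$ and $(\log^4 n)/n\le p\le 1/3$, the largest estimable profile has $k=\frac12\log_2(pn^2)-\Theta(\log\log n)$ in both models.

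**Categories and Subject Descriptors:** G.2.2 [Graph Theory]; G.3 [Probability and Statistics]

**Keywords:** k-profiles; Graph Sparsifiers; Lower Bounds; Random Geometric Graphs

## 1. Introduction

The $k$-profile of a graph $G$ sorts the $k$-element vertex sets of $G$ by the subgraph they induce, and records the size of each class. For $k=3$, listing classes by their number of edges, the path on four vertices has profile $[0,2,2,0]$ and the star with three leaves has profile $[1,0,3,0]$. After division by $\binom nk$, the profile is the distribution of the subgraph induced by $k$ random vertices.

This distribution contains every motif frequency of order at most $k$. It also determines the acceptance probability of every property tester that inspects $k$ random vertices [9]. An estimate that is accurate in total variation answers all of these queries at once.

Elenberg et al. [7] introduced *3-profile sparsifiers*. They keep each edge independently with probability $p$, invert the effect of sampling on the expected counts, and give conditions for an additive error of $O(\epsilon)\binom n3$. Their conclusion proposes the same approach for larger $k$. In this paper we ask how large $p$ must be, as a function of $k$, for any estimator to succeed.

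**Contributions:** Our main result is the lower bound $pn=\Omega(k^3/\epsilon^2)$, for small $\epsilon$ and $C\log^2(1/\epsilon)\le k\le\log_2 n$. The hard graphs carry a hidden geometry of dimension $r\asymp k^3/\epsilon^2$, twisted by a large table of hidden signs. The $k$-profile depends on the table through signed triangles, but a sample with $pn\le r/30$ reveals too little of the table.

Our second result shows that this rate is essentially achievable when, in addition, $k\le0.49\log_2n$. If the sampling coins are known, $pn=O(k^3/\epsilon^2)$ suffices. Otherwise we lose a factor $O(\log^2(k/\epsilon))$. For comparison, the unbiased estimator needs $pn>n^{1-2/(k-1)}$, and the standard cut norm argument uses $pn=2^{O(k^2)}/\epsilon^2$. A second construction then identifies the largest usable $k$ up to an additive $O(\log\log n)$, for fixed small $\epsilon$ and $(\log^4n)/n\le p\le1/3$.

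Our upper bounds are information-theoretic, and we claim no efficient algorithm. As in [7], error is measured against the total number of vertex sets, so the results are most informative for dense graphs.

## 2. Related Work

Four lines of work bear on our results.

**Graph Sub-Sampling:** Triangle sparsifiers [18] were generalized to 3-profiles in [7] and to 4-profiles in [8]. These papers give instance-dependent sufficient conditions for one unbiased estimator. Klusowski and Wu [12] prove minimax bounds for a fixed motif under vertex and neighborhood sampling, and Bhattacharya et al. [2] study fluctuations under vertex sampling. We know of no earlier lower bound for the whole profile under edge sampling that grows with $k$.

**Cut Norm Estimation:** The rescaled sample is within $O((pn)^{-1/2})$ of $G$ in cut norm, and this rate is optimal [11]. The counting lemma [3] turns a cut norm estimate into an estimate of each coordinate of the profile. Summing over the coordinates costs the factor $2^{O(k^2)}$ quoted above.

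**Random Geometric Graphs:** Bubeck et al. [5] showed that signed triangles on $k$ vertices detect latent geometry up to dimension about $k^3$. This is the source of our exponent. We also borrow kernels on the hypercube [1] and row-by-row divergence bounds [4]. Recent papers find sharp detection thresholds for other kernels and densities [6, 13]. In particular, Mao, Wu and Xu [13] use truncated exponential moments and the Hanson–Wright inequality where the ordinary second moment diverges. We use related tools for a different statement: a second moment bound that is large but independent of $n$, with dimension proportional to the sampled degree.

**Information Inequalities:** Our upper bound adapts the principle that a limited amount of conditioning removes correlations [15, 17]. It averages Bayesian predictions over time, as in Yang and Barron [20]. The additional difficulty here is that an edge sample never certifies a non-edge.

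## 3. Minimax k-profile Estimation

Let $G$ have vertex set $[n]$ and adjacency matrix $A$. Let $\pi_G$ be the law of the labeled graph on $[k]$ induced by a uniformly random ordered tuple of $k$ distinct vertices. The total variation distance $\mathrm{TV}(\pi_G,\pi_{G'})$ is half the $\ell_1$ distance between the normalized $k$-profiles.

Let the *mask* $\Gamma$ contain each vertex pair independently with probability $p$. The sampled graph is $G\cap\Gamma$. We consider two kinds of estimators.

- A *plain* estimator sees only $G\cap\Gamma$. This is the model of [7].
- A *seeded* estimator also sees $\Gamma$. This models coins drawn from a shared random hash function, and it stores no additional edges.

Write $p_{\rm plain}(n,k,\epsilon)$ and $p_{\rm seed}(n,k,\epsilon)$ for the infimum of those $p$ for which some estimator outputs a distribution $\hat\pi$ with
$$\mathbb E\,\mathrm{TV}(\hat\pi,\pi_G)\le\epsilon\quad\text{for every graph $G$ on $[n]$.}$$
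The loss is convex, so randomized estimators have no advantage. Success at $p$ implies success at every larger $p$, by thinning the sample. Both thresholds are nondecreasing in $k$, and $p_{\rm seed}\le p_{\rm plain}\le1$.

The estimator of [7] extends to any $k$. Its clique coordinate is the number of sampled $k$-cliques divided by $p^{\binom k2}$, which limits its range.

**Lemma 1.** *If $G=K_n$ and $p\le n^{-2/(k-1)}$, this estimator reports no $k$-cliques with probability at least $1-1/k!$.*

*Proof.* The expected number of sampled $k$-cliques is $\binom nkp^{\binom k2}\le1/k!$. ∎

We use the following standard inequalities. Here $\|\cdot\|$ is the operator norm, $\circ$ is the entrywise product, and $\chi_S(x)=\prod_{j\in S}x_j$.

**Proposition 1.**

(a) *(Bonami; see [16].) If $f=\sum_S\hat f(S)\chi_S$ is a real function on the uniform cube, then $\|f\|_4^2\le\sum_S3^{|S|}\hat f(S)^2$.*

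(b) *If $B$ is symmetric with zero diagonal, $\|B\|\le1/8$, and $y$ is a uniform sign vector, then $\mathbb E\exp(y^\top By)\le\exp(16\|B\|_F^2)$.*

(c) *(Schur.) If $P,Q$ are positive semidefinite, then $\|P\circ Q\|\le\|P\|\max_uQ_{uu}$.*

(d) *(McDiarmid [14].) If $f$ is a function of $N$ independent variables and changing one variable changes $f$ by at most $c$, then $\mathbb P(f\ge\mathbb Ef+t)\le\exp(-2t^2/(Nc^2))$.*

For (b), decoupling [19, Theorem 6.1.1] bounds the left side by $\mathbb E\exp(4y^\top By')$, with $y'$ an independent copy of $y$. Replacing both vectors by standard Gaussians can only increase this. The result is $\prod_i(1-16\lambda_i(B)^2)^{-1/2}\le\exp(16\|B\|_F^2)$.

Below, $c,C>0$ are absolute constants, $\epsilon_0=10^{-12}$, and unmarked logarithms are natural. We have not optimized any constant.

**Theorem 1 (Degree lower bound).** *If $0<\epsilon\le\epsilon_0$ and $C\log^2(1/\epsilon)\le k\le\log_2n$, then*
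$$p_{\rm seed}(n,k,\epsilon)\ge\frac{c\,k^3}{\epsilon^2n}.$$

**Theorem 2 (k-profile sparsifiers).** *If $3\le k\le n$ and $0<\epsilon\le1/2$, then*
$$p_{\rm seed}\le C\left(\frac{k^3}{\epsilon^2n}+\frac{k^84^k}{\epsilon^6n^2}\right),\qquad p_{\rm plain}\le C\left(\frac{k^3\log^2(k/\epsilon)}{\epsilon^2n}+\frac{k^{10}4^k}{\epsilon^7n^2}\right).$$

**Theorem 3 (Size lower bound).** *If $0<\epsilon\le\epsilon_0$ and $C\le k\le\log_2n$, then*
$$p_{\rm seed}(n,k,\epsilon)\ge\min\left\{\frac12,\ \frac{k^24^k}{800\,n^2}\right\}.$$

*Proofs.* Section 4 gives the constructions for Theorems 1 and 3. The three proofs are completed in Appendices A, B and C. ∎

The two lower bounds reflect different shortages. In Theorem 1, each vertex has too few sampled neighbors. In Theorem 3, the sample as a whole has fewer edges than the profile has free parameters.

## 4. Hard Instance Construction

Both constructions assign labels to the vertices and hide a table indexed by pairs of labels. For the profile to depend on the table, the labels of $k$ random vertices must be recoverable from the subgraph they induce.

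### 4.1 Recoverable Labels

Let $\Lambda$ be a set of labels, divided into *anchors* and *carriers*. A *key* $R$ assigns a bit to every unordered pair of distinct labels that contains an anchor. This bit determines adjacency between vertices with those labels. Vertices with the same anchor label are nonadjacent.

A tuple $a\in\Lambda^k$ is *admissible* if its entries are distinct and at most $k/4$ of them are carriers. A graph $H$ on $[k]$ *matches* $a$ if $H_{ij}=R(a_i,a_j)$ wherever the right side is defined. Admissible tuples $a,b$ are *confusable* if $R(a_i,a_j)=R(b_i,b_j)$ wherever both sides are defined. Two admissible tuples matched by the same graph are confusable.

The next lemma is a version of the usual proof that random graphs are asymmetric.

**Lemma 2.** *Let $k$ be sufficiently large, $|\Lambda|\le2^{k/20}$, and $R$ uniformly random. A fixed admissible tuple $a$ is confusable with some other admissible tuple with probability at most $2^{-k/20}$.*

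*Proof.* Suppose $b$ differs from $a$ in $j\ge1$ positions. At least $k/2$ positions hold anchors in both tuples. So at least $j(k/2-1)/2$ pairs $\{i,l\}$ join a differing position to such a position. At most $j/2$ of these satisfy $\{a_i,a_l\}=\{b_i,b_l\}$.

Confusability therefore imposes at least $j(k/4-1)$ equalities between distinct bits of $R$. Each bit occurs in at most two of them. The equalities form paths and cycles without loops, so at least half are linearly independent over $\mathbb F_2$. There are at most $(k|\Lambda|)^j$ choices of $b$, and
$$\sum_{j\ge1}\left(k|\Lambda|2^{1/2-k/8}\right)^j\le2^{-k/20}.\qquad∎$$

### 4.2 Hidden Geometry

For Theorem 1, set
$$m=\lfloor k/30\rfloor,\qquad r=\left\lceil\frac{m^3}{(4\cdot10^6\epsilon)^2}\right\rceil,\qquad q=r^3.$$
For $x,y\in\{\pm1\}^r$ and $0\le j\le r$, define
$$F_j(x,y)=\prod_{l\le j}\left(1+\frac{\mathrm i\,x_ly_l}{\sqrt r}\right),\qquad g(x,y)=\tfrac12\operatorname{Im}F_r(x,y).$$
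Since $|F_j|\le\sqrt e$, we have $|g|\le1$. Expanding the product gives
$$g(x,y)=\frac12\sum_{|S|\text{ odd}}(-1)^{(|S|-1)/2}r^{-|S|/2}\chi_S(x)\chi_S(y).\tag{1}$$

Take $q$ anchors and $q$ carriers. The hidden table $\sigma$ assigns a sign to each unordered pair of carriers, including equal pairs. Generate a random graph on $[n]$ as follows.

1. Label the vertices independently. Each anchor has probability $7/(8q)$ and each carrier has probability $1/(8q)$.
2. Give each vertex $u$ an independent uniform vector $x_u\in\{\pm1\}^r$.
3. Use $R$ for the pairs that involve an anchor.
4. Independently join vertices $u,v$ having carrier labels $a,b$ with probability $\frac12(1+\sigma_{ab}\,g(x_u,x_v))$.

### 4.3 Hidden Blocks

For Theorem 3, set
$$s=\left\lceil\frac{10n}{k2^k}\right\rceil,\qquad B=\left\lfloor\frac n{10ks}\right\rfloor\le\frac{2^k}{100}.$$
Take $B$ carriers and assign each to $s$ vertices. Divide the remaining vertices as evenly as possible among $k^3$ anchors, and use $R$ for the pairs that involve an anchor.

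The table $\sigma$ now assigns a bit to each pair of distinct carriers. In the graph $G_\sigma$, the corresponding $s\times s$ block is complete or empty according to that bit. Vertices with equal labels are nonadjacent.

## 5. Sampling Thresholds

Combining the theorems gives the results stated in the abstract.

**Corollary 1.** *If $0<\epsilon\le\epsilon_0$ and $C\log^2(1/\epsilon)\le k\le0.49\log_2n$, then*
$$p_{\rm seed}=\Theta\left(\frac{k^3}{\epsilon^2n}\right),\qquad p_{\rm seed}\le p_{\rm plain}=O\left(\frac{k^3\log^2(k/\epsilon)}{\epsilon^2n}\right).$$

*Proof.* For large $C$ we have $n\ge4^k2^{0.04k}\ge4^kk^7/\epsilon^5$. Hence the first term dominates in both bounds of Theorem 2. Theorem 1 gives the lower bound. ∎

**Corollary 2.** *Fix $0<\epsilon\le\epsilon_0$. Let $n$ be large and $(\log^4n)/n\le p\le1/3$. In either model, the largest $k$ whose profile can be estimated to error $\epsilon$ satisfies*
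$$\tfrac12\log_2(pn^2)-6\log_2\log n-1\ \le\ k\ \le\ \tfrac12\log_2(pn^2)-\log_2\log n+O(1).$$

*Proof.* At $k=\lfloor\frac12\log_2(pn^2)-6\log_2\log n\rfloor$, both terms in the bound on $p_{\rm plain}$ are $o(p)$. At $k=\lceil\frac12\log_2(pn^2)-\log_2\log n\rceil+7$, we have $\frac12\log n\le k\le\log_2n$, and Theorem 3 gives $p_{\rm seed}>p$. Monotonicity excludes every larger $k$. ∎

For example, take $p=(\log^4n)/n$. By Lemma 1, the unbiased estimator already fails at $k=4$. The same sample supports estimation up to $k=(\frac12-o(1))\log_2n$, and no further.

## 6. Conclusions

In the range of Corollary 1, a $k$-profile sparsifier obtained by independent edge sampling needs order $k^3n/\epsilon^2$ edges in the worst case. That many suffice in the seeded model, and a further squared logarithm suffices in the plain model.

Three questions remain open. We do not know whether that logarithmic factor is necessary. The polynomial factor multiplying $4^k$ is also undetermined. Finally, it would be useful to know what sampling rate an efficient or distributed estimator requires.

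## Appendix A. Proof of Theorem 1

We use the construction of Section 4.2. By taking $C$ large, we may assume the following:

- $k$ and $r$ exceed any given constant, and $r\ge k^2/\epsilon$.
- $\log^2r$ is less than any given constant multiple of $k$.

Recall also that $n\ge2^k$. Put $\theta=\sqrt{m^3/r}$, so that $2\cdot10^6\epsilon\le\theta\le4\cdot10^{-6}$.

Lemma 3 provides a bounded statistic on $k$ vertices that sees the geometry. Lemmas 4 and 5 limit what the edge sample sees.

**Lemma 3.** *Take three disjoint sets $I_1,I_2,I_3$ of $m$ indices, with independent uniform vectors $x_i$. Given these vectors, let $\xi_{ij}$ be independent signs with means $g(x_i,x_j)$. Define*
$$T=m^{-3/2}\sum_{i\in I_1,\,j\in I_2,\,l\in I_3}\xi_{ij}\xi_{il}\xi_{jl},$$
*and let $\bar T$ be $T$ clipped to $[-K,K]$, where $K=1000$. Then $\mathbb E\bar T/K\ge100\epsilon$.*

*Proof.* By (1), the mean of each signed triangle is the sum of the cubed Fourier coefficients. This equals $\frac18\operatorname{Im}(1+\mathrm ir^{-3/2})^r\ge1/(10\sqrt r)$. Thus $\mathbb ET\ge\theta/10$, and it remains to bound the effect of clipping.

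Let $\mathcal F$ record the vectors in $I_1\cup I_2$ and the signs between $I_1$ and $I_2$. Given $\mathcal F$, the $m$ rows $(\xi_{il})_{i\in I_1\cup I_2}$, for $l\in I_3$, are independent with a common law $\nu$. Its $\chi^2$ divergence from the uniform law satisfies
$$1+\chi^2(\nu)=\mathbb E_{z,z'}\prod_{i\in I_1\cup I_2}\bigl(1+g(x_i,z)g(x_i,z')\bigr),$$
where $z,z'$ are independent and uniform. Write $s=\langle z,z'\rangle$. By (1),
$$g_2:=\mathbb E_x\,g(x,z)g(x,z')=\tfrac14(1-r^{-2})^{r/2}\sinh\bigl(s\operatorname{artanh}(1/r)\bigr).$$
This is odd in $s$ and has absolute value at most $|s|/r$. Therefore
$$1+\mathbb E\chi^2(\nu)=\mathbb E(1+g_2)^{2m}\le\mathbb E\cosh(2ms/r)\le e^{2m^2/r}.$$
So $w=m\chi^2(\nu)$ has $\mathbb Ew\le4\theta^2$.

Fix $\mathcal F$, and suppose first that the rows are uniform. Then $T$ has a symmetric law, as one sees by negating all signs between $I_1$ and $I_3$. Also $\|T\|_2=1$, and $\|T\|_4^2\le9$ by Proposition 1(a). Since $|T-\bar T|\le T^2/K$, the remainder $T-\bar T$ has mean zero and $L^2$ norm at most $9/K$.

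Now let the rows have law $\nu$. If $w\le1$, then $\chi^2(\nu^{\otimes m})\le e^w-1\le2w$. Cauchy–Schwarz gives
$$|\mathbb E[T-\bar T\mid\mathcal F]|\le9\sqrt{2w}/K.$$
If $w>1$, apply Cauchy–Schwarz to each row separately. The contribution of a uniform row to $T$ has mean zero and variance $1/m$, so $|\mathbb E[T\mid\mathcal F]|\le\sqrt w$. Hence $|\mathbb E[T-\bar T\mid\mathcal F]|\le(1+K)w$.

Combining the two cases,
$$\mathbb E\bar T\ge\frac\theta{10}-\frac{26\theta}K-4(1+K)\theta^2\ge\frac\theta{20}\ge100K\epsilon.\qquad∎$$

For $X=(x_1,\dots,x_n)$, write $F_j(X)$ for the matrix $(F_j(x_u,x_v))_{u,v}$. Write $\operatorname{off}(M)$ for $M$ with its diagonal set to zero.

**Lemma 4.** *There is a set $\mathcal E$ with $\mathbb P(X\in\mathcal E)\ge7/8$ such that, for all $X,X'\in\mathcal E$ and $0\le j\le r$,*
$$\bigl\|\operatorname{off}\bigl(\operatorname{Im}F_r(X)\circ\operatorname{Re}F_j(X')\bigr)\bigr\|\le30n/\sqrt r.$$

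*Proof.* Let $\phi_S=(\chi_S(x_u))_{u\in[n]}$. Then
$$F_j(X)=\sum_d\mathrm i^dP_{j,d}(X),\qquad P_{j,d}(X)=r^{-d/2}\sum_{S\subseteq[j],\,|S|=d}\phi_S\phi_S^\top.$$
Each $P_{j,d}$ is positive semidefinite, with diagonal entries at most $r^{d/2}/d!$. Put $J=\lceil2\log_2r\rceil$, and call the sum of the terms with $d>J$ the *tail*. Define $\mathcal E$ by two conditions.

(i) The matrix $\Phi$ with columns $\phi_S$, $|S|\le J$, satisfies $\|\Phi\|^2\le2n$.

(ii) For every $j$, both the real part and the imaginary part of the tail of $F_j(X)$ have off-diagonal entries whose fourth powers sum to at most $n^2/r^2$.

Orthonormality of the characters gives $\mathbb E\|\Phi^\top\Phi/n-I\|_F^2\le(r+1)^{2J}/n$. So (i) fails with probability at most $1/16$. By Proposition 1(a), each entry in (ii) has fourth moment at most
$$\Bigl(\sum_{d>J}3^d/d!\Bigr)^2\le(e^62^{-J})^2\le e^{12}r^{-4}.$$
So (ii) fails with probability at most $2e^{12}/r\le1/16$.

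Now let $M=\operatorname{Im}F_r(X)$ and $D=\operatorname{Re}F_j(X')$. Split them as $M_0+M_1$ and $D_0+D_1$, where subscript 1 denotes the tail. By (i), $\|P_{j,d}\|\le2nr^{-d/2}$ for $d\le J$. Proposition 1(c) then gives, for $d,d'\le J$,
$$\|P_{r,d}(X)\circ P_{j,d'}(X')\|\le\frac{2n\,r^{-|d-d'|/2}}{\min(d,d')!}.$$
Only odd degrees occur in $M$, and only even degrees occur in $D$. Thus $|d-d'|\ge1$ in every term of $M_0\circ D_0$, and summing gives $\|M_0\circ D_0\|\le4en/\sqrt r$. Removing the diagonal at most doubles this bound.

The remainder is
$$M\circ D-M_0\circ D_0=M_1\circ D+M\circ D_1-M_1\circ D_1.$$
The entries of $M$ and $D$ are at most $\sqrt e$ in absolute value. By (ii) and Cauchy–Schwarz, the remainder has off-diagonal Frobenius norm at most $(2\sqrt e+1)n/\sqrt r$. Finally, $8e+2\sqrt e+1<30$. ∎

Let the observation $O$ consist of all vertex labels, the mask, and the sampled edges. Let $\mathbb P_\sigma$ denote the model with table $\sigma$. Let $\mathbb Q$ denote the same model with fair coins in step 4. Write $L_\sigma$ for the density of the measure $\mathbb P_\sigma(O\in\cdot\,,\,X\in\mathcal E)$ with respect to the law of $O$ under $\mathbb Q$.

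**Lemma 5.** *If $pn\le r/30$, then $\mathbb E_{\mathbb Q}L_\sigma^2\le\exp(r^2)$ for every $R$ and $\sigma$.*

*Proof.* Condition on the labels. All products and sums below range over unordered pairs of vertices with carrier labels. Write $\sigma_{uv}$ for the sign attached to the labels of $u,v$. Then
$$L_\sigma=\mathbb E_X\,\mathbf 1_{\mathcal E}(X)\prod_{uv\in\Gamma}\bigl(1+\sigma_{uv}g(x_u,x_v)(2A_{uv}-1)\bigr).$$
Square this using an independent copy $X'$, and average over the edges and the mask. Using $1+t\le e^t$, we obtain
$$\mathbb E_{\mathbb Q}L_\sigma^2\le\mathbb E\,\mathbf 1_{\mathcal E}(X)\mathbf 1_{\mathcal E}(X')\exp\Bigl(p\sum_{uv}g(x_u,x_v)g(x'_u,x'_v)\Bigr).\tag{2}$$

The product form of the kernel gives
$$\operatorname{Im}F_j(x,y)-\operatorname{Im}F_{j-1}(x,y)=r^{-1/2}x_jy_j\operatorname{Re}F_{j-1}(x,y).$$
Let $y^{(j)}$ be the vector of $j$th coordinates of the $x'_u$, over the carrier vertices. The exponent in (2) equals $\sum_{j=1}^r(y^{(j)})^\top B_jy^{(j)}$, where $B_j$ is the corresponding principal submatrix of
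$$\frac p{8\sqrt r}\operatorname{off}\bigl(\operatorname{Im}F_r(X)\circ\operatorname{Re}F_{j-1}(X')\bigr).$$

The matrix $B_j$ depends only on $X$ and $y^{(1)},\dots,y^{(j-1)}$. It always satisfies $16\|B_j\|_F^2\le2(pn)^2/r$. When $X,X'\in\mathcal E$, Lemma 4 also gives $\|B_j\|\le1/8$.

Replace $B_j$ by zero whenever its norm exceeds $1/8$. This does not change the right side of (2). Now drop the indicators and apply Proposition 1(b) to $y^{(r)},\dots,y^{(1)}$ in turn. The result is at most $\exp(2(pn)^2)\le\exp(r^2)$. ∎

**Tests for the table:** Call a label tuple *good* if it is admissible, has at least $3m$ carriers, and is confusable with no other admissible tuple. By Lemma 2 and a Chernoff bound, we can fix $R$ so that $k$ independent labels fail to be good with probability at most
$$k^2/q+e^{-\Omega(k)}+2^{-k/20}\le\epsilon.$$

For each table $\rho$, define a test $\psi_\rho$ on graphs $H$ on $[k]$. If $H$ matches no good tuple, set $\psi_\rho(H)=0$. Otherwise it matches exactly one good tuple $a$. Divide the first $3m$ carrier positions, in order, into $I_1,I_2,I_3$. Set $\xi_{ij}=\rho_{a_ia_j}(2H_{ij}-1)$ and $\psi_\rho(H)=\bar T/K\in[-1,1]$.

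Let $\mu_\sigma$ be the law of the graph on $k$ fixed vertices under $\mathbb P_\sigma$. For those vertices, define
$$\Psi(\rho,\sigma)=\mathbb E_\sigma\bigl[\psi_\rho(H)\,\mathbf 1\{\text{the true labels are good}\}\bigr].$$
Then $|\Psi(\rho,\sigma)-\mu_\sigma(\psi_\rho)|\le\epsilon$. Lemma 3 gives $\Psi(\sigma,\sigma)\ge99\epsilon$.

Fix any table $\sigma'$. The function $\rho\mapsto\Psi(\rho,\sigma')$ is odd, so it has mean zero for uniform $\rho$. It has at most $q^2$ arguments. Signs of equal pairs have no effect, and any other sign matters only when both of its labels occur. So changing one sign changes $\Psi$ by at most $k^2/q^2$. Proposition 1(d) gives
$$\mathbb P_\rho\bigl(\Psi(\rho,\sigma')\ge50\epsilon\bigr)\le\exp(-\epsilon^2q^2/k^4)\le\exp(-r^4).\tag{3}$$

**The contradiction:** Suppose a seeded estimator $\hat\pi$ achieves error $\epsilon$ with $pn\le r/30$. Draw $\sigma$ uniformly, and draw $G$ from $\mathbb P_\sigma$. By Markov's inequality, $\mathrm{TV}(\hat\pi,\pi_G)\le4\epsilon$ with probability at least $3/4$.

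Given $\sigma$, disjoint vertex sets induce independent graphs. The quantity $\pi_G(\psi_\rho)$ is an average, over orderings of $[n]$, of means of $\lfloor n/k\rfloor$ independent copies of $\psi_\rho(H)$. Applying Jensen's inequality to the moment generating function, as in [10], gives
$$\mathbb P_\sigma\bigl(|\pi_G(\psi_\rho)-\mu_\sigma(\psi_\rho)|>\epsilon\bigr)\le2\exp(-\lfloor n/k\rfloor\epsilon^2/2).$$
Since $n\ge2^k$, a union bound over the at most $2^{q^2}$ tests costs at most $1/8$. Hence, with probability at least $1/2$,
$$X\in\mathcal E\qquad\text{and}\qquad\max_\rho|\hat\pi(\psi_\rho)-\mu_\sigma(\psi_\rho)|\le9\epsilon.\tag{4}$$

Let $\hat\sigma$ minimize $\max_\rho|\hat\pi(\psi_\rho)-\mu_{\hat\sigma}(\psi_\rho)|$. This is a function of $O$. On the event (4), we have $|\mu_{\hat\sigma}(\psi_\sigma)-\mu_\sigma(\psi_\sigma)|\le18\epsilon$, and so $\Psi(\sigma,\hat\sigma)\ge79\epsilon$.

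Under $\mathbb Q$, however, $\hat\sigma$ is independent of $\sigma$. Cauchy–Schwarz, Lemma 5 and (3) give
$$\frac12\le\mathbb E_\sigma\mathbb E_{\mathbb Q}\bigl[L_\sigma\mathbf 1\{\Psi(\sigma,\hat\sigma)\ge50\epsilon\}\bigr]\le\exp\Bigl(\frac{r^2-r^4}2\Bigr),$$
where the outer expectation is over the uniform table. This is false. Therefore $p_{\rm seed}\ge r/(30n)\ge ck^3/(\epsilon^2n)$. ∎

## Appendix B. Proof of Theorem 2

Let $p$ equal the claimed bound. We may assume $p<1$, and hence $n\ge Ck^3/\epsilon^2$.

The estimators form a compact convex set, the risk is continuous and convex on it, and there are finitely many graphs. By the minimax theorem, it suffices to achieve average error at most $\epsilon$ when $G$ is drawn from an arbitrary known prior. Fix such a prior.

**Lemma 6.** *There is a function $Z=Z(G)$ with at most $\exp(h)$ values, where $h=O(k^64^k/\epsilon^4)$, and there are distributions $\pi^Z$ such that $\mathrm{TV}(\pi_G,\pi^{Z(G)})\le\epsilon/8$ for every $G$.*

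*Proof.* Drawing the $k$ vertices with replacement changes $\pi_G$ by at most $k^2/(2n)\le\epsilon/16$. Choose $k$ independent lists, each containing $M=\lceil64k^22^k/\epsilon^2\rceil$ independent uniform vertices. For $i=1,\dots,k$ in turn, replace the distribution of the $i$th vertex by the uniform distribution on the $i$th list.

Given the other $k-1$ vertices, the adjacency row of the $i$th vertex has at most $2^{k-1}$ values. The replacement exchanges the law of this row for an empirical law based on $M$ samples. Its expected cost in total variation is at most $\frac12\sqrt{2^k/M}$.

Some choice of lists therefore has total cost at most $\epsilon/16$. Let $Z$ record the $\binom k2M^2$ adjacency bits between those lists. ∎

**Sequential probes:** Put $N=\binom n2$ and $\tau=\lfloor pN/(2\delta)\rfloor$, where $\delta>0$ will tend to zero. Probe $t$ draws a uniform pair $e_t$ and an independent bit $s_t$ of mean $\delta$. It reports $O_t=(e_t,s_tA_{e_t})$. In the seeded model it also reports $s_t$. Let $Y_t=(O_1,\dots,O_t)$.

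With probability $1-o(1)$ as $\delta\to0$, no pair is probed more than $p/\delta$ times among the $\tau$ probes. Given such a sequence of pairs, each pair independently has some $s_t=1$ with probability at most $p$. The reports can then be generated from the actual sample by thinning. So it suffices to achieve error $5\epsilon/8$ from the probes for all small $\delta$.

**Levels:** Let $\beta_e(t)=\mathbb P(A_e=1\mid Y_t)$. In the plain model, put $L=\lceil\log_2(4k^2/\epsilon)\rceil$ and
$$W_\ell(t)=\{e:\ 1-\beta_e(t')\le2^{-\ell}\text{ for some }t'\le t\},\qquad0\le\ell\le L.$$
In the seeded model, put $L=1$, let $W_0(t)$ contain all pairs, and let $W_1(t)$ be empty.

The *level* of $e$ at time $t$ is the largest $\ell$ with $e\in W_\ell(t)$. It is determined by $Y_t$. A plain probe is less informative about a pair of high level, but revealing such a pair also costs less entropy. The next lemma balances these two effects. We write $\mathrm{kl}$ for the relative entropy between Bernoulli laws.

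**Lemma 7.** *Fix a set $U$ of $k-2$ vertices and a level $\ell<L$. Let $Z_t$ consist of $Z$ and the bits $A_f$ for all $f\in W_\ell(t)$ that meet $U$. Put $\alpha_e^{U,\ell}(t)=\mathbb P(A_e=1\mid Y_t,Z_t)$. For small $\delta$,*
$$\frac1\tau\sum_{t=0}^{\tau-1}\sum_e\mathbb E\Bigl[\mathbf 1\{e\text{ has level }\ell\text{ at }t\}\,\mathrm{kl}\bigl(\alpha_e^{U,\ell}(t),\beta_e(t)\bigr)\Bigr]\le\frac{15}p\bigl(2^\ell h+kn(\ell+1)\bigr).$$

*Proof.* The chain rule for entropy gives
$$H(Z_{t+1}\mid Y_{t+1})=H(Z_t\mid Y_t)-I(Z_t;O_{t+1}\mid Y_t)+H(Z_{t+1}\mid Z_t,Y_{t+1}).$$
At most $kn$ pairs meet $U$, and each enters $W_\ell$ at most once, possibly at time zero. When $f$ enters, its posterior probability $\eta$ of being a non-edge is at most $2^{-\ell}$. Its entropy given the reports so far is then at most $\eta(1+\log(1/\eta))\le(\ell+1)2^{-\ell}$. Summing the identity over $t$ yields
$$\sum_{t<\tau}I(Z_t;O_{t+1}\mid Y_t)\le h+kn(\ell+1)2^{-\ell}.\tag{5}$$

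In the seeded model, the $t$th term is exactly $\frac\delta N\sum_e\mathbb E\,\mathrm{kl}(\alpha_e,\beta_e)$.

In the plain model, it is $\frac1N\sum_e\mathbb E\,\mathrm{kl}(\delta\alpha_e,\delta\beta_e)$. Let $\varphi(a,b)=a\log(a/b)-a+b$. On $[0,1]^2$ we have
$$\mathrm{kl}(a,b)=\varphi(a,b)+\varphi(1-a,1-b),\qquad\tfrac12(a-b)^2\le\varphi(a,b)\le(a-b)^2/b.$$
In particular, $\mathrm{kl}(\delta a,\delta b)\ge\delta\varphi(a,b)$. If $e$ has level $\ell<L$, then $1-\beta_e>2^{-\ell-1}$, and so
$$\mathrm{kl}(\alpha_e,\beta_e)\le\varphi(\alpha_e,\beta_e)+2^{\ell+1}(\alpha_e-\beta_e)^2\le5\cdot2^\ell\varphi(\alpha_e,\beta_e).$$
In either model, the lemma follows from (5) and $\delta\tau\ge pN/3$. ∎

**The estimator:** For an ordered tuple $S$ of $k$ distinct vertices, let $Q_{t,S}$ be the following product law. Pairs of level $L$ are edges. Every other pair $e$ is an edge with probability $\beta_e(t)$. Output the average $\hat\pi$ of $Q_{t,S}$ over all $S$ and all $t<\tau$.

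Let $P_{t,S}$ be the conditional law of $G[S]$ given $(Y_t,Z)$. Its average over $S$ is $\mathbb E[\pi_G\mid Y_t,Z]$. By Lemma 6, this is within $\epsilon/8$ of $\pi^Z$, and hence within $\epsilon/4$ of $\pi_G$. It remains to compare $P_{t,S}$ with $Q_{t,S}$.

Let $P'_{t,S}$ and $Q'_{t,S}$ be their restrictions to the pairs of level less than $L$. Given $Y_t$, list those pairs in order of decreasing level, breaking ties by a fixed rule. If $e$ has level $\ell$, every earlier pair lies in $W_\ell(t)$ and meets $U=S\setminus e$. The earlier bits are therefore all recorded in the variable $Z_t$ of Lemma 7. The chain rule and convexity of relative entropy give
$$\mathbb E\,\mathrm{KL}(P'_{t,S}\|Q'_{t,S})\le\sum_{e\subset S}\sum_{\ell<L}\mathbb E\Bigl[\mathbf 1\{e\text{ has level }\ell\text{ at }t\}\,\mathrm{kl}\bigl(\alpha_e^{S\setminus e,\ell}(t),\beta_e(t)\bigr)\Bigr].$$

Average over $t$ and $S$. For each of the $\binom k2$ pairs of positions, once $U$ is fixed, $e$ is uniform among $\binom{n-k+2}2\ge n^2/4$ pairs. Lemma 7 bounds the average by
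$$\frac{30k^2(2^Lh+knL^2)}{pn^2}.$$
For our choice of $p$ and large $C$, this is at most $\epsilon^2/8$ in both models. By the inequalities of Pinsker and Jensen, the average of $\mathbb E\,\mathrm{TV}(P'_{t,S},Q'_{t,S})$ is at most $\epsilon/4$.

Pairs of level $L$ occur only in the plain model. Conditioning on the time at which $e$ enters $W_L$ shows that $\mathbb P(e\in W_L(t),\,A_e=0)\le2^{-L}$. These pairs therefore add at most $\binom k22^{-L}\le\epsilon/8$ to the expected distance.

By convexity of total variation, the total error is at most $\epsilon/4+\epsilon/4+\epsilon/8=5\epsilon/8$. ∎

## Appendix C. Proof of Theorem 3

We use the construction of Section 4.3. Here $o(1)$ refers to $k\to\infty$, uniformly over $n\ge2^k$. We draw the $k$ vertices with replacement, which changes each profile by $o(1)$ and makes the labels independent.

Either $s=1$, or $s\le20n/(k2^k)$. In both cases $B\to\infty$, and the carrier vertices form a fraction $(1-o(1))/(10k)$ of the graph. In both cases it also suffices to rule out $p\le1/(2s^2)$.

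Call a label tuple *regular* if its entries are distinct and exactly two are carriers. A random tuple is regular with probability $e^{-1/10}/200+o(1)$. It has three or more carriers with probability at most $1/6000$, and a repeated label with probability $o(1)$. Call a regular tuple *decodable* if it is confusable with no other regular tuple.

**Lemma 8.** *For large $k$, there is a key $R$ for which a random tuple is decodable with probability at least $0.004$.*

*Proof.* Fix a regular tuple $a$ and choose $R$ uniformly. Suppose a regular $b\ne a$ is confusable with $a$. Let $I$ be the set of positions holding anchors in both tuples. Then $|I|\ge k-4$, and there are at most $k^2$ possibilities for $I$. One of three cases occurs.

1. The tuples differ on $I$. By Lemma 2, applied to the anchors alone with tuple length $|I|$, this has probability at most $k^22^{-(k-4)/20}=o(1)$.
2. They agree on $I$ but have different carrier positions. Then a carrier of $a$ and an anchor outside $a_I$ have the same key bits toward all of $a_I$. This has probability at most $k^2\cdot2k^3\cdot2^{-(k-4)}=o(1)$.
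3. They agree on $I$ and have the same carrier positions. Then a carrier of $a$ and a different carrier have the same key bits toward the $k-2$ anchors of $a$. This has probability at most $2B\cdot2^{-(k-2)}\le0.08$.

So the probability of a decodable tuple, averaged over $R$, is at least $0.92\,e^{-1/10}/200-o(1)>0.004$. ∎

Fix this key and choose $\sigma$ uniformly. Since $p\le1/(2s^2)$, the mask misses any given $s\times s$ block with probability at least $1/2$. Obtain $\sigma'$ from $\sigma$ by resampling the bits of all missed blocks.

Each of the two tables is uniform and independent of the mask, and they produce the same seeded observation. By the triangle inequality, every estimator has average error at least $\frac12\mathbb E\,\mathrm{TV}(\pi_{G_\sigma},\pi_{G_{\sigma'}})$.

Let $\mathcal D$ be the set of decodable tuples whose carrier pair receives different bits in $\sigma$ and $\sigma'$. Each decodable tuple lies in $\mathcal D$ with probability at least $1/4$. So the expected mass of $\mathcal D$ is at least $0.001$.

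Let $\mathcal H$ be the set of labeled graphs that tuples in $\mathcal D$ induce under $\sigma$. No regular tuple induces a graph in $\mathcal H$ under $\sigma'$. Indeed, decodability would force it to equal the corresponding tuple of $\mathcal D$, whose carrier edge has changed. Tuples with at most one carrier induce the same graph under both tables. All remaining tuples have total mass at most $1/6000+o(1)$.

Comparing the probabilities of $\mathcal H$ under the two tables gives
$$\mathbb E\,\mathrm{TV}(\pi_{G_\sigma},\pi_{G_{\sigma'}})\ge0.001-\frac1{6000}-o(1)>2\epsilon_0.$$
No estimator therefore achieves error $\epsilon\le\epsilon_0$ when $p\le1/(2s^2)$. ∎
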